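# Large Margin Multi-View Transfer Learning with a Nearly Optimal Number of Subgradient Steps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Large margin classifiers are often trained by bundle methods, which see the data only through the value and one subgradient of the empirical loss at each step. Zhang, He, Liu, Si and Lawrence apply such a method to multi-view transfer learning and prove that $O(1/\epsilon)$ steps suffice for precision $\epsilon$. The fastest published rates need products of the data matrix with arbitrary vectors, which a subgradient does not provide.

This paper shows that such products are unnecessary. For every $\eta>0$, we give a deterministic method that uses only the bundle method's information and reaches precision $\epsilon$ in $O(\epsilon^{-1/3-\eta})$ steps, in any dimension. We also show that every deterministic method needs $\Omega(\epsilon^{-1/3})$ steps, so the optimal exponent is $1/3$.

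**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Large Margin Approach, Bundle Method, Oracle Complexity

## 1. INTRODUCTION

The MVTL-LM method of Zhang et al. [18] trains one linear classifier per view. It minimizes a reweighted hinge loss plus a quadratic term that makes the views agree. Each step of its solver makes one *call* to a routine that returns the loss and a subgradient at a chosen point. Theorem 3.1 of [18] bounds the number of calls by $O(G^2/\epsilon)$, where $G$ bounds the subgradients in the norm given by the quadratic term.

The usual way to go faster is to smooth the hinge loss. However, the gradient of the smoothed loss gives each example its own fractional weight, whereas a call only sums the examples in a halfspace. Imitating one smoothed gradient accurately takes many calls. If only a few are used, the data can concentrate the error on the examples near the chosen hyperplanes, and a deterministic method cannot hide where these are.

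To overcome this, we move the hyperplanes in the direction in which errors were just observed. Progress is measured by a potential that is concave near each hyperplane, so that each move repays the error that caused it. Applying this idea recursively gives precision $\epsilon$ after $O_\eta((G^2/\epsilon)^{1/3+\eta})$ calls (see Theorem 3.1). The exponent $1/3$ cannot be lowered (see Theorem 3.4). These results count calls. We do not bound the computation between calls, and we claim no gain in running time.

Section 2 reviews earlier work. Section 3 states the problem, describes the method and proves the bounds. Section 4 concludes.

## 2. RELATED WORKS

### 2.1 Bundle Method

Joachims [3] proved an $O(1/\epsilon^2)$ bound for cutting plane training of SVMs. Teo et al. [16] improved it to $O(1/\epsilon)$, and [18] adapts their analysis. This rate is optimal for general Lipschitz losses [11], and [19] gives hinge loss examples on which the standard iterations attain it. Our method chooses different query points and uses the structure of the hinge loss.

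### 2.2 Methods with Direct Access to the Data

With arbitrary matrix-vector products, Nesterov's techniques give $O(\epsilon^{-1/2})$ steps [12, 19]. Karmarkar, O'Carroll and Sidford [5, 6] solve matrix games on bounded domains with $\tilde O(\epsilon^{-2/3})$ products, matching a lower bound of Kornowski and Shamir [7]. Under strong convexity this scaling corresponds to $\epsilon^{-1/3}$. We borrow their principle that a failed step should reveal a large direction of the data. Stochastic solvers [14] read individual examples. In contrast, we use only subgradients of the total loss, for which we know of no published dimension-free exponent below $1/2$.

### 2.3 Stable Centers

Bullins et al. [2] showed that keeping all cuts can beat the classical subgradient rate in a known favorable geometry. Loginov et al. [8] and Martínez-Rubio and Guzmán [9] obtain such rates from centers that move little, following the use of the Steiner point in [1]. Our center averages Gaussian-perturbed minimizers, as in [9], and we bound its movement by integration by parts, as in [8]. Here the geometry must be learned, and the cuts are valid only on average.

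### 2.4 Online Learning

We use predictions as in [13], the be-the-leader argument [4], and an exponential potential for choosing signs [10, 15]. The gains from leading and lagging terms are modeled on Zames–Falb multipliers [17]. The concave potential is suggested by Tanaka's formula for local time.

## 3. A NEARLY OPTIMAL SUBGRADIENT METHOD

We first fix notation. We then construct learners that imitate smoothed gradients, build the optimization method on them, and analyze it.

### 3.1 Problem Statement and Notations

The objective of [18] is $\tilde{\mathbf w}^T\mathbf H\tilde{\mathbf w}+\sum_{p,i}C_p\beta_i(1-y_i\tilde{\mathbf w}^T\tilde{\mathbf x}_i^{(p)})_+$. The matrix $\mathbf H$ is known, and $2\mathbf H\succeq\alpha\mathbf I$ with $\alpha=\min\{\gamma_1,\gamma_2\}+2\sigma_{\min}(\mathbf A)$, where $\mathbf A$ is the consistency matrix. Substituting $\mathbf w=(2\mathbf H)^{1/2}\tilde{\mathbf w}$ gives

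$$J(\mathbf w)=\tfrac12\|\mathbf w\|^2+R_{emp}(\mathbf w),\qquad R_{emp}(\mathbf w)=\sum_jc_j(1-\mathbf x_j^T\mathbf w)_+ .\tag{1}$$

A call at $\mathbf w$ returns $R_{emp}(\mathbf w)$ and $-\sum_{\mathbf x_j^T\mathbf w<1}c_j\mathbf x_j$. Let $W=\sum_jc_j$, let $\rho\ge\max_j\|\mathbf x_j\|$ be known, and put $G=W\rho$. For MVTL-LM one may take

$$G=(C_1+C_2)\Big(\sum_i\beta_i\Big)\max_{p,i}\|\tilde{\mathbf x}_i^{(p)}\|\big/\sqrt\alpha .$$

This takes the place of $R_{max}/\sqrt\alpha$ in [18], which bounds one summand of a subgradient rather than the sum.

Fix an integer $D$. Let $B$ be a sufficiently large integer, $T=B^D$, $\zeta=B^{-C}$ and $\Lambda=\ln(1/\zeta)$, where $C$ is a large constant depending on $D$. A quantity is *negligible* if it is $O(\zeta B^{O(D)})$, with exponent independent of $C$. Negligible additive terms are omitted. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ hides constants and powers of $\Lambda$ that depend on $D$.

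A *form* is a function $Y(j)=b-\mathbf x_j^T\mathbf w$ of the example. Let $\mathbb E$ be the mean with weights $c_j/W$, and let $\|Y\|^2=\mathbb EY^2$. Given one call at $\mathbf 0$, a call at $\mathbf w/b$ yields $\mathbb E[\operatorname{sgn}Y]$ and $\mathbb E[\mathbf x\operatorname{sgn}Y]$. If $b=0$ we perturb it slightly. Thus $\operatorname{sgn}Y\in\{\pm1\}$ is the true sign wherever $|Y|>\zeta^5$.

Define $E(y,v)=v^2/(|y|+|v|)$, with $E(0,0)=0$. It is convex in $v$, and $qE(y,v)\le E(y,qv)\le q^2E(y,v)$ for $q\ge1$. Comparing denominators gives

$$E(y,v)\le|x|\,\mathbf 1[|y|\le|x|]+2E(x,v),\qquad E(y,v)\lesssim E(y-n,v)+E(y,n).\tag{2}$$

Two kinds of estimates are available from calls.

- Let $E^+(Y,v)=E(Y,v)\mathbf 1[v\operatorname{sgn}Y<0]$. It is within constant factors of $\sum_{0\le l\le2\Lambda}4^{-l}\big(|Y+2^lv|-(Y+2^lv)\operatorname{sgn}Y\big)$. So $O(\Lambda)$ calls give $\mathbb EE^+(Y,v)$ and $\mathbb EE(Y,v)$ up to constant factors.
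- The signs of the forms $Y\pm\zeta(1+B^{-2})^l$ combine into a function $\hat Y$ with $|\hat Y-Y|\lesssim|Y|/B^2+\zeta$. So $\tilde O(B^2)$ calls give the estimate $(\mathbb E\hat YY)^{1/2}$ of $\|Y\|$, with relative error $O(B^{-2})$.

### 3.2 Framework

#### 3.2.1 Prediction Game

Time is divided into rounds $r$ with lengths $a_r\in(0,1]$ and end times $t_r$. No round straddles an integer. In round $r$ a learner is shown a form $P_r$ and plays a linear combination $s_r$ of sign functions. It then sees $a_r$ and a form

$$Z_r=P_r+a_rn_r,\qquad\|n_r\|\le1,$$

and earns $s_r(Z_r-Z_{r-1})$. The inputs may depend on the plays in any way. Their values and the number of rounds are at most $B^{O(D)}$.

For a time interval $I$, write $\langle f\rangle_I=|I|^{-1}\sum_{r\in I}a_rf_r$. A learner of depth $d$ runs on two adjacent intervals $I,I'$ of length $B^d$. Its *tent* $h_r$ is the value at $t_{r-1}$ of the function that rises linearly from 0 to 1 on $I$ and falls back on $I'$. Summation by parts gives

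$$\sum_rh_r(f_r-f_{r-1})=\langle f\rangle_{I'}-\langle f\rangle_I .\tag{3}$$

The learner receives a *reference* form $R$ at the start and outputs a form $v$ at the end. Its goal, for some $M_d=\tilde O(1)$, is $\|v\|\le M_dB^{d/2}$ and

$$\mathbb E\sum_rs_r(Z_r-Z_{r-1})\ge\mathbb E\big[\langle|Z|\rangle_{I'}-\langle|Z|\rangle_I\big]-M_d\,\mathbb E\big[|R|\langle\mathbf 1[|Z|\le|R|]\rangle_{I\cup I'}+E(R,v)\big].\tag{4}$$

#### 3.2.2 Learners

A learner of depth 0, called a *leaf*, plays $h_r\operatorname{sgn}P_r$. We allow up to half of this play to be replaced by $h_r\operatorname{sgn}P'_r$, where $P'_r-P_r$ is negligible. It outputs an $n_r$ that maximizes $\mathbb EE(R,n_r)$. All such maximizations are up to a constant factor.

A learner of depth $d\ge1$ splits its time into windows $I_0,\dots,I_{2B-1}$ of length $k=B^{d-1}$. Write $\langle\cdot\rangle_i$ for $\langle\cdot\rangle_{I_i}$. For $1\le i<2B$, *block* $i$ is $I_{i-1}\cup I_i$, with tent $h^i_r$ and weight $m_i=\min\{i,2B-i\}/B$. Then $h_r=\sum_im_ih^i_r$. Put $m_{2B}=0$.

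The learner maintains forms

$$V_1=R/(16Q),\qquad V_{i+1}=V_i+\varsigma_iv_i,\qquad\varsigma_i\in\{\pm1\},$$

where $\kappa=\Lambda^{-9}$ and $Q=3\Lambda/\kappa$. The *move* $v_i$ is known at the start of $I_{i-1}$, and $\varsigma_i$ is chosen at its end. The analysis fixes small absolute constants $c_1,\vartheta$, a small constant $\theta$ depending on $D$, and numbers $1/\gamma,L,M'=\tilde O(1)$.

**Potential.** The *poles* are the $u\in\mathbb Z+\frac12$ with $|u|\le Q$. Let $\lambda(y)$ be proportional to $e^{-\kappa|y|}$, normalized so that the weights $\lambda_u=\lambda(u)$ sum to 1. It is negligible for $|y|\ge Q/3$. Define

$$S(z,V)=\sum_u\lambda_u|z-uV|,\qquad\Phi(z,V)=\sum_u\lambda_u\int_{-1}^1|z-(u+s)V|\,\nu(s)\,ds,$$

$$\nu(s)=\tfrac12\Big(1+\ln(1+B)-\frac1{|s|+1/B}\Big).$$

The density $\nu$ is even, has integral 1, and is negative near 0. Both functions equal $|z|$ when $|z|\ge(Q+1)|V|$. With subscripts denoting derivatives and $y=z/V$,

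$$|\Phi-S|\lesssim\Lambda\lambda(y)|V|,\qquad|\Phi_z-S_z|\lesssim\Lambda\lambda(y),\qquad|\Phi_V|\lesssim Q^2\lambda(y).\tag{5}$$

Let $\tilde\Phi$ be obtained by rounding $\nu$ symmetrically to a grid of mesh $B^{-2}$. Its derivatives are combinations of $\tilde O(B^2)$ sign functions. Rounding changes $\Phi_z$ by $O(\lambda(y)/B)$ and $\Phi_V$ by $\tilde O(1/B)\mathbf 1[|y|\le2Q]$.

**Amplified processes.** For $0\le l\le2\Lambda$, let

$$K_0=1/\kappa,\qquad K_{l+1}=\min\{2K_l,K_l+\sqrt B\},\qquad\mu_l=2^{-l-4}.$$

For a round $\tau$ in a window, let $\pi_\tau$ be the increase of $x/(2-x)$ during the round, where $x$ is the elapsed fraction of the window. These weights sum to 1 and are within a factor 2 of $a_\tau/k$. Put $\bar Z_i=\sum_{\tau\in I_i}\pi_\tau Z_\tau$. For $i\ge2$ and $Y=Z-uV_i$, define

$$X^{i,u,l}_r=Y_r+(K_l-1)\sum_{\tau\in I_{i-1},\,\tau<r}\pi_\tau(Y_r-Y_\tau).\tag{6}$$

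**Sub-learners.** In block $i$, the following learners of depth $d-1$ are run for each pole $u$.

| Sub-learner | Weight divided by $\lambda_u$ | Process |
|---|---|---|
| plain | $b_i$ | $Z-uV_i$ |
| two scouts | $\vartheta m_{i+1}$ each | $Z-u(V_i\pm v_i)$ |
| amplifier $l$, if $i\ge2$ | $\mu_lm_i$ | $X^{i,u,l}/K_l$ |
| two starters $l$ | $2\mu_lm_{i+1}$ each | $X^{i+1,u,l}/K_l$ and $(Z-u(V_i-\varsigma_iv_i))/K_l$ |

On $I_{i-1}$ the starters' processes are $(Z-u(V_i\pm v_i))/K_l$, so they can begin before $\varsigma_i$ is known. With $\vartheta'=\vartheta+2\sum_l\mu_l/K_l$, we set $b_1=m_1-2\vartheta'm_2$, and $b_i=(1+\theta-\sum_l\mu_l)m_i-2\vartheta'm_{i+1}$ for $i\ge2$. Thus $b_i\ge m_i/2$.

The references are $\gamma R_{i,u}$, divided by $K_l$ in the last two rows. Here $R_{i,u}=\bar Z_{i-2}-uV_{i-1}$ for $3\le i\le2B-3$. For the remaining four *edge* blocks, $R_{i,u}=V_i$.

Each increment of a sub-process is $Z_r-Z_{r-1}$ times a known factor in $(0,1]$, so $P_r$ supplies its prediction. The learner plays the sum of the sub-learners' plays, each multiplied by its weight and this factor, plus the following corrections.

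**Corrections.** For $i\ge2$ and $\tau\in I_{i-1}$, let $e_\tau=\tilde\Phi_z(P_\tau,V_i)-(1+\theta)S_z(P_\tau,V_i)$. Block $i$ adds $m_ik^{-1}\sum_{\tau\in I_{i-1},\tau<r}a_\tau e_\tau$ to the play when $r\in I_{i-1}$, and $m_ih^i_r\langle e\rangle_{i-1}$ when $r\in I_i$. This earns $m_i$ times the average of $e_\tau(Z_t-Z_\tau)$ over $\tau\in I_{i-1}$ and $t\in I_i$.

**Moves.** Put $v_1=v_2=0$. At the end of block $i$, set $v_{i+2}=Lv_i^*$, where $v_i^*$ maximizes

$$\operatorname{cost}_i(v)=\mathbb E\Big[\sum_u\lambda_uE(R_{i,u},v)+E(V_i,v)\Big]$$

among the outputs of the block's sub-learners and the $n_\tau$ with $\tau\in I_{i-1}$.

We add constants from $[0,\zeta]$ to $V_1$ and to each $v_i$ so that $|V_1|,|V_i\pm v_i|\ge\zeta^3$ outside a set of examples of weight $O(\zeta)$. To find such a constant, halve $[0,\zeta]$ about $\log_2(1/\zeta)$ times, keep the half in which less weight has a zero, and take the final midpoint. The exceptional examples affect all means negligibly and are ignored.

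**Signs.** Let $\Gamma_i^\pm$ estimate $\mathbb E\langle\sum_u\lambda_uE^+(P-uV_i,\pm uv_i)\rangle_{i-1}$ up to constant factors. Let $\Pi(V)=|V_1|\,\phi(V/V_1)$, where $\phi(1)=\phi'(1)=0$ and $\phi''(x)=1/(|x|+\zeta)$. On the relevant range $|V/V_1|\le\zeta^{-4}$,

$$0\le\Pi(V)\lesssim\Lambda E(V_1,V-V_1),\qquad\Pi(V+v)+\Pi(V-v)-2\Pi(V)\ge E(V,v).\tag{7}$$

Interpolating $\phi$ linearly at $1$ and $1\pm\zeta(1+1/B)^l$ gives $\tilde\Pi$, with error $O(\Lambda E(V_1,V-V_1)/B)$. Its mean takes $\tilde O(B)$ calls. For $1\le i\le2B+1$, put

$$f_i=m_i\big[\mathbb E\langle\tilde\Phi_V(P,V_i)\rangle_{i-1}v_i-c_1(\Gamma_i^+-\Gamma_i^-)\big]-M'\,\mathbb E\big[\tilde\Pi(V_i+v_i)-\tilde\Pi(V_i-v_i)\big],$$

omitting the first bracket for $i=1$ and $i\ge2B$. The sign $\varsigma_i$ minimizes $\varsigma_if_i+\psi_{i+1}$, where

$$\psi_i=\zeta e^{-3i/B}\cosh\frac{\|V_i-V_1\|}{2LM_{d-1}B^{d/2}}$$

is computed with the estimated norm. The learner outputs a maximizer of $\mathbb EE(R,\cdot)$ among the forms $V_i\pm v_i-V_1$.

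### 3.3 Method

The method works in phases. A phase starts with a point $\mathbf w_0$ and a lower bound $lb$ on $\min J$. Put $\delta=J(\mathbf w_0)-lb$, $\ell=lb+\delta/2$ and $\sigma=C'\Lambda\rho\sqrt\delta/T$, with $C'$ a large constant. Let $B$ be the least sufficiently large integer with

$$300\,W\sigma M_D^2\sqrt T\le T\delta.\tag{8}$$

**Center.** Let $L_0=\lceil\log_2T\rceil$. We keep nested subspaces $U_1\subseteq\dots\subseteq U_{L_0}$, initially zero, with growing orthonormal bases $(\mathbf e_{jl})_l$. Write $\mathbf w^\circ=(\mathbf w-\mathbf w_0)/\sqrt{2\delta}$. For independent standard Gaussians $\xi=(\xi_{jl})$, let $\mathbf w(\xi)$ minimize

$$\tfrac12\|\mathbf w^\circ\|^2+\tfrac12\sum_{j,l}\big(\mathbf e_{jl}^T\mathbf w^\circ-2^{-j/2}\xi_{jl}\big)^2+\sum_r\omega_r\chi(\ell_r(\mathbf w))\tag{9}$$

over $\|\mathbf w^\circ\|\le1$. Here $\chi(x)=x+x_+$, and the last sum runs over the accepted rounds. The *center* is the deterministic point $\mathbf z=\mathbb E_\xi\mathbf w(\xi)$.

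To *insert* a vector $\mathbf v$, find the least $j$ with $\operatorname{dist}(\mathbf v,U_j)>\rho2^{-j/2}$ and add $\mathbf v$ to $U_j,\dots,U_{L_0}$.

**Rounds.** Two learners of depth $D$ run on $[-T,T]$ and $[0,2T]$, with constant reference $\sqrt T$. Before time 0, the rounds have length 1 and $P=Z=0$. On $[0,T]$ the two tents sum to 1, and $s_r$ denotes the sum of the two plays.

Put $Y(\mathbf w)=(1-\mathbf x^T\mathbf w)/\sigma$ and $g_r=\min\{1,\zeta e^{Bt_{r-1}/T}\}$. A round of length $a_r$ uses

$$P_r=Z_{r-1}+a_rg_rY(\mathbf z),\qquad\omega_r=\frac{100L_0a_rg_r}{T\delta},$$

$$\ell_r(\mathbf w)=\tfrac12\|\mathbf w\|^2+\tfrac{W\sigma}2\,\mathbb E[(1+s_r)Y(\mathbf w)]-\ell .$$

Adding its term to Eq.(9) changes the minimum by $\Delta_r(\xi)$ and moves the center to $\mathbf z_r$. We set $Z_r=Z_{r-1}+a_rg_rY(\mathbf z_r)$. The *strength* of the round is $\mathbb E_\xi|\Delta_r|+\|\mathbf z_r^\circ-\mathbf z^\circ\|^2$.

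The round runs to the next integer time if this has strength at most $1/T$. Otherwise, bisection on a grid of mesh at most $\zeta$ finds two adjacent lengths whose strengths lie on either side of $1/T$. We mix their plays and use the length whose play has the larger share. By continuity, some mixture has strength in $[1/(2T),2/T]$, since changing only the length by $\zeta$ changes the strength by $o(1/T)$. Mixing affects only the leaves, in the way allowed above.

**Table 1: Algorithm Description**

> **Input:** the loss routine, $\rho$, $\epsilon$, $D$. **Output:** $\mathbf w_0$.
>
> 1. Call at $\mathbf 0$, with subgradient $\mathbf a$. If $\rho G<1$, return $-\mathbf a$. Otherwise set $\mathbf w_0=\mathbf 0$ and $lb=W-\|\mathbf a\|^2/2$.
> 2. If $J(\mathbf w_0)-lb\le\epsilon$, stop. Otherwise start a new phase.
> 3. Choose a trial round as above. Put $n=Y(\mathbf z_r)-Y(\mathbf z)$.
> 4. If $\mathbb E\hat nn\le1/4$, accept the round. Otherwise discard it and insert $\mathbf v=\mathbb E[\hat n\mathbf x]/(2\sqrt{\mathbb E\hat nn})$.
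> 5. Return to line 3 until time $T$ is reached or $1000TL_0$ rounds are accepted.
> 6. Let $\bar{\mathbf w}$ be the mean of the $\mathbf z_r$ with weights $a_rg_r$. If $J(\bar{\mathbf w})\le\ell+\delta/4$, set $\mathbf w_0=\bar{\mathbf w}$. Otherwise set $lb=\ell$. Go to line 2.

### 3.4 Theoretical Analysis

We derive the convergence rate from two properties of the learners, prove those properties, and finish with the lower bound.

#### 3.4.1 Convergence

**THEOREM 3.1.** *Let $\eta>0$ and $D=\lceil1/\eta\rceil$. For $0<\epsilon\le G^2$, the deterministic method of Table 1 returns $\mathbf w_0$ with $J(\mathbf w_0)-\min J\le\epsilon$ after*
$$O_\eta\big((G^2/\epsilon)^{1/3+\eta}\big)$$
*calls. The constant does not depend on the dimension or on the number of examples.*

PROOF. The minimizer satisfies $\|\mathbf w^*\|\le G$. If $\rho G<1$, all hinge terms are active at $-\mathbf a$, so this point is optimal. Otherwise line 1 gives a valid lower bound with $\delta\le G^2/2$. In each phase, strong convexity puts $\mathbf w^*$ in the ball $\|\mathbf w^\circ\|\le1$. On this ball $|Y(\mathbf w)|\le4\rho G/\sigma$. By Eq.(8), all input forms and all terms $\omega_r\ell_r$ are therefore bounded by $B^{O(D)}$.

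*Insertions.* An inserted vector has the form $\mathbb E[s\mathbf x]$ with $\mathbb Es^2\le1$. Suppose $p$ insertions have least index $j$. Their normalized residuals $\mathbf e_1,\dots,\mathbf e_p$ with respect to $U_j$ are orthonormal, so

$$p\rho2^{-j/2}<\sum_l\big(\mathbb E(\mathbf x^T\mathbf e_l)^2\big)^{1/2}\le\rho\sqrt p .$$

Hence $p<2^j$ and $\dim U_j<2^{j+1}$. There are at most $4T$ insertions.

We must check that the index $j$ always exists. The minimizer of Eq.(9) is unique, so the minimum has derivative $2^{-j}\xi_{jl}-2^{-j/2}\mathbf e_{jl}^T\mathbf w^\circ(\xi)$ in $\xi_{jl}$. Put $\mathbf d=\mathbf z_r^\circ-\mathbf z^\circ$. Gaussian integration by parts gives $2^{-j/2}\mathbf e_{jl}^T\mathbf d=-\mathbb E_\xi[\xi_{jl}\Delta_r]$. Let $\mathbf P_j$ be the projection on $U_j$, with $\mathbf P_0=0$. For some centered Gaussian $\xi'$ of variance at most $L_0$,

$$\sum_j2^{-j/2}\|\mathbf P_j\mathbf d\|=\mathbb E_\xi[\xi'\Delta_r]\lesssim\Lambda/T,$$

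where we truncate $\xi'$ at $O(\Lambda)$ and use the bound on the strength. If no index exists, write $\mathbf v=(\mathbf v-\mathbf P_{L_0}\mathbf v)+\sum_j(\mathbf P_j-\mathbf P_{j-1})\mathbf v$. Then

$$|\mathbf v^T\mathbf d|\lesssim\rho\Big(T^{-1/2}\|\mathbf d\|+\sum_j2^{-j/2}\|\mathbf P_j\mathbf d\|\Big)\lesssim\rho\Lambda/T.$$

For large $C'$ this contradicts $|\mathbf v^T(\mathbf z_r-\mathbf z)|>\sigma/4$, which holds for every discarded round. Accepted rounds satisfy $\|n_r\|\le1$.

*One phase.* Suppose $J(\mathbf w^*)\le\ell$, and stop after any accepted round. The function $\chi$ is increasing and sublinear. With $s^*$ the sign of $Y(\mathbf w^*)$,

$$\chi(\ell_r(\mathbf w^*))\le\tfrac{W\sigma}2\,\mathbb E\big[|Y(\mathbf w^*)|\,\chi(s^*s_r-1)\big].$$

By Theorem 3.3, $\sum_r\omega_r\chi(\ell_r(\mathbf w^*))$ is at most negligible. So the expected minimum of Eq.(9) is at most $3L_0$. It starts at 0, and insertions only increase it. Strong convexity gives

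$$\Delta_r(\xi)\ge\omega_r\chi(\ell_r(\mathbf w_r(\xi)))+\tfrac12\|\mathbf w_r^\circ(\xi)-\mathbf w^\circ(\xi)\|^2,$$

where $\mathbf w(\xi)$ and $\mathbf w_r(\xi)$ are the minimizers before and after the round. Let $\Sigma_\pm=\sum_r\omega_r\mathbb E_\xi(\ell_r(\mathbf w_r(\xi)))_\pm$. Then

$$2\Sigma_+-\Sigma_-+\tfrac12\sum_r\|\mathbf z_r^\circ-\mathbf z^\circ\|^2\le\sum_r\mathbb E_\xi\Delta_r\le3L_0.\tag{10}$$

For the analysis, continue the game to time $2T$ with $P=Z$ held constant. Theorem 3.2, applied to both learners, shows that they earn at least $\mathbb E|Z|-4M_D^2\sqrt T$, where $Z$ is the final form. By convexity and Eq.(8),

$$\Sigma_+-\Sigma_-\ge\sum_r\omega_r\ell_r(\mathbf z_r)\ge\Big(\sum_r\omega_r\Big)(J(\bar{\mathbf w})-\ell)-L_0.\tag{11}$$

Since $J(\bar{\mathbf w})\ge\ell-\delta/2$, the right side is at least $-51L_0$. With Eq.(10), this gives $\Sigma_+\le54L_0$ and $\Sigma_-\le105L_0$. The total strength is thus at most $(3L_0+2\Sigma_-)+2(3L_0+\Sigma_-)\le429L_0$.

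Every round either ends at an integer or has strength at least $1/(2T)$. So time $T$ is reached before the cap in line 5. At that time $\sum_r\omega_r\ge50L_0$, and Eqs.(10) and (11) give $J(\bar{\mathbf w})\le\ell+\delta/4$. Hence line 6 keeps $lb$ valid and multiplies $\delta$ by at most $3/4$.

*Number of calls.* Only $\tilde O(1)$ learners are active at any time, and each uses $\tilde O(B^2)$ calls per round on average. A phase therefore uses $\tilde O(T^{1+2/D})$ calls. By Eq.(8), $T=\tilde O((G^2/\delta)^{1/3})$. Summing over the phases proves the theorem. □

Compared with Theorem 3.1 of [18], the exponent drops from $1$ to $1/3+\eta$, while each step obtains the same information.

#### 3.4.2 Earnings of the Learners

Let $\operatorname{dist}y$ be the distance from $y$ to $\mathbb Z+\frac12$. Define

$$\Psi(y,y')=(\lambda(y)+\lambda(y'))\min\{1,E(\operatorname{dist}y,y'-y)\}.$$

Define $\Psi_1\le\Psi$ in the same way, with 1 in place of $\operatorname{dist}y$.

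**LEMMA 3.1.** *(a) Both $\Psi$ and $\Psi_1$ are symmetric and satisfy the triangle inequality, up to constant factors.*

*(b) Let $\bar y=\sum\pi_\tau y_\tau$ be a weighted mean, and let $\mathcal J=\sum_u\lambda_u(\sum\pi_\tau|y_\tau-u|-|\bar y-u|)$. For $4\le q\le1/\kappa$ and every $y$,*
$$\Psi(y,\bar y)\lesssim q^2\sum\pi_\tau\Psi(y,y_\tau)+\mathcal J/q.$$
*The same holds for $\Psi_1$.*

*(c) For $q\ge1$,*
$$\lambda(y)E(\operatorname{dist}y,v)\lesssim q\lambda(y')E(\operatorname{dist}y',v)+\Psi(y,y')/q+qE(1,v).$$

PROOF. (a) Symmetry holds because $\operatorname{dist}$ is 1-Lipschitz. Take $y,y''$ with $\lambda(y)\ge\lambda(y'')$, and put $b=\min\{1,|y-y''|\}$. If $|y-y'|\ge b/2$, then $\Psi(y,y'')\lesssim\Psi(y,y')$. Otherwise $\lambda(y')\gtrsim\lambda(y)$ and $|y'-y''|\ge b/2$, so $\Psi(y,y'')\lesssim\Psi(y',y'')$.

(b) Put $x=\sum\pi_\tau(|y_\tau-\bar y|-q)_+$. The poles within $q$ of $\bar y$ give $\mathcal J\gtrsim q\lambda(\bar y)\min\{1,x\}$. If $|y-\bar y|\le4q$, the weights $\lambda(y)$ and $\lambda(\bar y)$ are comparable, and

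$$|y-\bar y|\le x+5q\sum\pi_\tau\min\{1,|y_\tau-y|\}.$$

Convexity of $E$ then gives the claim.

Suppose instead that $|y-\bar y|>4q$. Either $x\ge1$, or half of the weight lies within $2q$ of $\bar y$. Both cases bound $\lambda(\bar y)$ as required. Likewise, either half of the weight is at distance at least 1 from $y$, or the poles at distance between 2 and $q$ from $y$ towards $\bar y$ give $\mathcal J\gtrsim q\lambda(y)$. Both cases bound $\lambda(y)$. The arguments for (a) and (b) also apply to $\Psi_1$.

(c) If $|y-y'|\ge1$, use $|v|\lesssim1/q+qE(1,v)$. Otherwise the weights are comparable, and the first term suffices unless $\operatorname{dist}y'+|v|>2q(\operatorname{dist}y+|v|)$. In that case $E(\operatorname{dist}y,y'-y)\ge q|v|/2$. □

**THEOREM 3.2.** *For every $d\le D$ there is $M_d=\tilde O(1)$ such that the learner of depth $d$ satisfies Eq.(4) and $\|v\|\le M_dB^{d/2}$.*

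PROOF. In round $r$, a leaf earns at least $h_r(|Z_r|-|Z_{r-1}|)$, less $2|Z_r|$ if its sign is wrong. A wrong sign forces $|Z_r|\le a_r|n_r|$, so the loss is $O(a_rE(Z_r,n_r))$. Eqs.(2) and (3) settle the case $d=0$.

Now let $d\ge1$. Inequalities without $\mathbb E$ hold for each example separately. For $\tau\in I_{i-1}$, put $y_\tau=Z_\tau/V_i$. Let $\langle\!\langle\cdot\rangle\!\rangle$ average over $\tau\in I_{i-1}$ and $t\in I_i$. Define

$$O_i=|V_i|\langle\!\langle\Psi(y_\tau,y_t)\rangle\!\rangle,\qquad F_i=\Big\langle\sum_u\lambda_uE(Z-uV_i,uv_i)\Big\rangle_{i-1},$$

$$N_i=\Big\langle\sum_u\lambda_uE(Z-uV_i,n)+E(V_i,n)\Big\rangle_{i-1},$$

$$\mathcal R_i=\sum_{|j-i|\le3}E(V_j,v_j)+\frac{|V_i|}B\big\langle\mathbf 1[|Z|\le4Q|V_i|]\big\rangle_{I_{i-1}\cup I_i}.$$

Steps 1–4 show that block $i$ gains $O_i$, $F_i$ and a further amount $H_i$. Step 5 spends these gains on $N_i$ and on the errors of the sub-learners. Step 6 pays for the $\mathcal R_i$.

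Call an example *wild* at $i$ if $|v_j|>|V_j|/Q^2$ for some $j$ with $|j-i|\le3$. Then $|V_j|$ and $|v_j|$ are $\tilde O(\mathcal R_i)$ for all such $j$. Otherwise it is *tame*, and these $V_j$ have ratios $1+O(Q^{-2})$.

**Step 1: gain from amplification.** Let $X^\circ$ be given by Eq.(6) with $|Y|$ in place of $Y$, and put $\operatorname{gap}=|X|-X^\circ$. Since $X^\circ_r\le X_r\operatorname{sign}Y_r$,

$$\operatorname{gap}_r\ge2|X_r|\,\mathbf 1[X_rY_r<0].\tag{12}$$

The gap vanishes on $I_{i-2}$. By the choice of $\pi$,

$$(2h_r^{i-1}+h_r^i)(X_r-X_{r-1})=(2h_r^{i-1}+K_lh_r^i)(Y_r-Y_{r-1}),\tag{13}$$

and the same holds for $X^\circ$ and $|Y|$. Put

$$H_i=\sum_{u,l}\lambda_u\frac{\mu_l}{K_l}\big(\langle\operatorname{gap}^{i,u,l}\rangle_{i-1}+\langle\operatorname{gap}^{i,u,l}\rangle_i\big),\qquad H_1=H_{2B}=0.$$

By Eqs.(3) and (13), the main terms in the sub-learners' guarantees add up to at least

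$$\sum_im_i\Big[(1+\theta\mathbf 1[i\ge2])\big(\langle S(Z,V_i)\rangle_i-\langle S(Z,V_i)\rangle_{i-1}\big)+H_i-4\vartheta'F_i\Big].\tag{14}$$

The last term accounts for the poles $u(V_i\pm v_i)$, through $0\le|Y+b|+|Y-b|-2|Y|\le2E(Y,b)$.

For $t\in I_i$, put $\bar Y=\bar Z_{i-1}-uV_i$ and $\mathcal J_u=\sum_{\tau\in I_{i-1}}\pi_\tau|Y_\tau|-|\bar Y|$. Let $b=\min\{|\bar Y|,((\bar Y-Y_t)\operatorname{sign}\bar Y)_+\}$ be the distance moved towards the pole. Direct calculation gives $\operatorname{gap}_t=2(K_lb-|\bar Y|)_++(K_l-1)\mathcal J_u$. Using the first $K_l\ge2|\bar Y|/b$, we get

$$\sum_l\frac{\mu_l}{K_l}\operatorname{gap}_t\gtrsim\mathcal J_u+b\min\Big\{1,\frac{K_0b}{|\bar Y|}\Big\}\mathbf 1\Big[b\ge\frac{2|\bar Y|}{\sqrt B}\Big].\tag{15}$$

**Step 2: gain from corrections.** Fix $i\ge2$, $\tau\in I_{i-1}$ and $t\in I_i$. Abbreviate

$$V=V_i,\quad V'=V_{i+1},\quad v=V'-V,\quad p=P_\tau,\quad z=Z_t,\quad y=p/V,\quad y''=z/V.$$

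Define the linearization errors

$$D_S=S(z,V)-S(p,V)-S_z(p,V)(z-p),$$

$$D_\Phi=\Phi(z,V')-\Phi(p,V)-\Phi_z(p,V)(z-p)-\Phi_V(p,V)v.$$

The linearization errors of $S$ and $\Phi$ between $p$ and $Z_\tau$ average to $O(\Lambda N_i)$. Similarly, $|V|\Psi(y,y_\tau)$ averages to $O(N_i)$. So, up to $\tilde O(\mathcal R_i+N_i)$, the $S$ term in Eq.(14) and the correction together earn $m_i$ times the average of

$$\Phi(z,V')-\Phi(Z_\tau,V)-\tilde\Phi_V(p,V)v+\Upsilon,$$

where $\Upsilon=(1+\theta)D_S-D_\Phi-O(\lambda(y)|z-p|/B)$. We claim that, with the same allowance and an absolute $c>0$,

$$\Upsilon\ge c\min\{D_S,\lambda(y)|V|\}+c|V|\Psi(y,y_t)-O(\Lambda^2/\theta)\,|V|\Psi_1(y,y'').\tag{16}$$

First suppose that the example is wild or that $|y''-y|\ge1$. Then $(\lambda(y)+\lambda(y''))|V|$ is $\tilde O(\mathcal R_i)$ or $O(|V|\Psi_1(y,y''))$, respectively. This absorbs the two positive terms in Eq.(16). By Eq.(5), the effect of $v$ on $D_\Phi$ is absorbed in the same way, and what remains of $D_\Phi-D_S$ is

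$$O\big(\Lambda(\lambda(y)+\lambda(y''))|V|+\Lambda\lambda(y)|z-p|\big).$$

The last term is absorbed if $|y''-y|\lesssim\Lambda/\theta$. Otherwise $\theta D_S$ pays for it, because the poles that are crossed give $D_S\gtrsim\lambda(y)|z-p|\min\{|y''-y|,1/\kappa\}$.

Now suppose that the example is tame and $|y''-y|<1$. We may assume $|y|\le2Q$, since otherwise all terms are negligible. By homogeneity, $D_\Phi$ is $|V'|$ times the linearization error of $\Phi(\cdot,1)$ from $y$ to $y_t$. Keeping the negative part of $\nu$ only at the nearest pole gives

$$D_\Phi/|V'|\le O(\Lambda)\lambda(y)(y_t-y)^2-2c\Psi(y,y_t)+O(\lambda(y)/B).$$

Since $|y_t-y''|\lesssim Q|v/V|$, Eq.(16) follows.

**Step 3: the $\Psi_1$ term.** This term is $\tilde O(\mathcal R_i)$ for wild examples, so assume tameness. Put $\bar y=\bar Z_{i-1}/V$. Apply Eq.(15) to the poles at distance between 1 and $1/\kappa$ beyond $\bar y$, and beyond $y''$, in the direction from $\bar y$ to $y''$. Each contributes at least a constant times $\lambda_u|V|\min\{1,(y''-\bar y)^2\}$, unless $|y''-\bar y|\le4/(\kappa\sqrt B)$. Hence

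$$|V|\langle\Psi_1(\bar y,y'')\rangle_i\lesssim\kappa H_i+\tilde O(\mathcal R_i).$$

For $i\ge3$, apply the triangle inequality along $y,\ y_\tau,\ \bar Z_{i-2}/V,\ \bar y,\ y''$. Use the last bound for blocks $i-1$ and $i$, and Lemma 3.1(b) with $q=\kappa^{-1/3}$ between the two means. This gives

$$|V|\langle\!\langle\Psi_1(y,y'')\rangle\!\rangle\lesssim\kappa^{1/3}(H_{i-1}+H_i)+\tilde O(\mathcal R_i+N_i).$$

As $\Lambda^2\kappa^{1/3}=1/\Lambda$, the negative term in Eq.(16) uses only a vanishing share of the $H_i$. For $i=2$, the weight $m_2=2/B$ makes its contribution $\tilde O(\mathcal R_2+m_2N_2)$.

**Step 4: gain from the move.** Lemma 3.1(a), (b) and Eq.(15) give

$$|V|\langle\Psi(y_\tau,\bar y)\rangle_{i-1}\lesssim O_i+H_i.\tag{17}$$

We bound $\sum_u\lambda_uE^+(p-uV,uv)$. Wild examples, and poles with $|p-uV|>|V|/8$, contribute $\tilde O(\mathcal R_i)$. At most one pole remains. By symmetry, suppose $Y=p-uV\ge0$ and $uv=-b<0$, and put $Y''=z-uV$. There are three cases.

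- If $Y''\ge Y-b/2$, then $(y_t-y)V'=Y''+b-Y-Yv/V\ge b/4$. So $\lambda_uE(Y,b)\lesssim|V|\Psi(y,y_t)$.
- If $Y''<Y-b/2$ and $Y\le b/4$, the pole is crossed. So $\lambda_ub\lesssim\min\{D_S,\lambda(y)|V|\}$.
- If $Y''<Y-b/2$ and $Y>b/4$, compare $Y$ with $\bar Y$. When $|\bar Y-Y|\ge b/8$, we have $\lambda_uE(Y,b)\lesssim|V|\Psi(y,\bar y)$. Otherwise the movement from $\bar Y$ towards the pole is at least $b/8$. Then Eq.(15) bounds $E(Y,b)$ up to $O(|V|/B)$.

So for a small absolute $c_1$, the positive terms of Eq.(16) together with $H_i/2$ have mean at least

$$2c_1\Gamma_i^{\varsigma_i}+c_1\mathbb EO_i-\tilde O(1)\,\mathbb E(\mathcal R_i+N_i).$$

Now $2\Gamma_i^{\varsigma_i}=\varsigma_i(\Gamma_i^+-\Gamma_i^-)+(\Gamma_i^++\Gamma_i^-)$, and Eq.(2) gives $\mathbb EF_i\lesssim\Gamma_i^++\Gamma_i^-+\mathbb EN_i$. Choose the absolute constant $\vartheta$ small enough to absorb the last term of Eq.(14). We are left with a surplus

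$$c_2\sum_{i\ge2}m_i\,\mathbb E(H_i+O_i+F_i),\qquad c_2>0\text{ absolute}.\tag{18}$$

**Step 5: errors of the sub-learners.** Let

$$\Xi_i=\sum_u\lambda_u|R_{i,u}|\Big\langle\mathbf 1\big[|Z-uU|\le|R_{i,u}|/4\text{ for some }U\in\{V_i,V_i\pm v_i\}\big]\Big\rangle_{I_{i-1}\cup I_i}.$$

The indicator in a sub-learner's error is covered by the one in $\Xi_i$, except when an amplified process has $|X|\le\gamma|R_{i,u}|$ but $|Y|>|R_{i,u}|/4$. In that case, the process with index $l+1$ equals $Y+q(X-Y)$, where $1/\Lambda\lesssim q-1\le2$. For $\gamma\ll1/\Lambda$, Eq.(12) shows that its gap is $\gtrsim|R_{i,u}|/\Lambda$. The last index has negligible weight.

Use $\mu_lK_l\le K_0$, and apply Eq.(2) to $N_i$. The sub-learners' errors in block $i$, together with all the $N_i$ terms above, are at most

$$m_iM^\dagger\big[\gamma\,\mathbb E(\Xi_i+H_i+H_{i+1})+\operatorname{cost}_i(v_i^*)/\gamma\big],\tag{19}$$

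where $M^\dagger=\tilde O(1)$ does not depend on $\gamma$, $L$ or $M'$. For an edge block, $m_i\mathbb E\Xi_i$ and $\operatorname{cost}_i(v_i^*)$ are $\tilde O(\mathbb E\mathcal R_i)$. For the other blocks, we claim

$$\Xi_i\lesssim H_{i-1}+H_i+Q^2\sum_u\lambda_u\big(E(R_{i,u},v_{i-1})+E(R_{i,u},v_i)\big).\tag{20}$$

Fix $u$, and suppose $x=R_{i,u}>0$. The last term suffices unless $|u|(|v_{i-1}|+|v_i|)<x/16$. In that case the event in $\Xi_i$ implies that $Z-uV_{i-1}$ and $Z-uV_i$ are at most $5x/16$. Eq.(15) then pays $x$ for each such round of $I_{i-1}$. It also pays for each such round of $I_i$ if $\bar Y=\bar Z_{i-1}-uV_i\ge x/2$.

If $\bar Y<x/2$, there are two possibilities. The rounds of $I_{i-1}$ with $Z-uV_i\le3x/4$ may have $\pi$-weight at least $1/8$, and then Eq.(15) for block $i-1$ pays $x$. Otherwise $\mathcal J_u\ge2(21/32-1/2)x$. This proves Eq.(20).

For tame examples, Eq.(17) and the triangle inequality connect $\bar Z_{i-2}/V_{i-1}$ to the $y_\tau$ in each of the windows $I_{i-2},\dots,I_{i+1}$. Apply Lemma 3.1(c) to the nearest pole. For $j\in\{i-1,i,i+2\}$, every $v$ and every $q\ge1$, we obtain

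$$\begin{aligned}\sum_u\lambda_uE(R_{i,u},v)\lesssim{}&q\Big\langle\sum_u\lambda_uE(Z-uV_j,v)\Big\rangle_{j-1}+qE(V_j,v)\\&+\frac{H_{i-1}+O_{i-1}+O_i+O_{i+1}}q+\tilde O(\mathcal R_i).\end{aligned}\tag{21}$$

For wild examples this follows from $|v|\le|V_j|+2E(V_j,v)$.

Use Eq.(21) with $q=1$ in Eq.(20), and choose $\gamma$ much smaller than $1/(M^\dagger Q^2)$. Next use Eq.(21) for $v_i^*=v_{i+2}/L$, with $q$ much larger than $M^\dagger/\gamma$. Its first term is at most $2qF_{i+2}/L$, so choose $L$ much larger than $qM^\dagger/\gamma$. Neighboring weights $m_i$ are comparable. Hence the surplus in Eq.(18) pays for the sum of Eq.(19) over $i$, up to $\tilde O(1)\sum_i\mathbb E\mathcal R_i$.

**Step 6: summation.** The terms $m_i(\langle\Phi(Z,V_{i+1})\rangle_i-\langle\Phi(Z,V_i)\rangle_{i-1})$ sum by parts, with coefficients $\pm1/B$. Replacing $S$ by $\Phi$ in block 1, and then $\Phi$ by $|Z|$, costs $\tilde O(1)\sum_i\mathcal R_i$. The mean earnings are therefore at least

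$$\mathbb E\big[\langle|Z|\rangle_{I'}-\langle|Z|\rangle_I\big]-\sum_i\varsigma_if_i-M'\sum_i\varsigma_i\mathbb E\big[\tilde\Pi(V_i+v_i)-\tilde\Pi(V_i-v_i)\big]-M''\sum_i\mathbb E\mathcal R_i,$$

where $M''=\tilde O(1)$ does not depend on $M'$. Take $M'=7M''$. By Eq.(7),

$$\sum_i\Big(\varsigma_i\big[\Pi(V_i+v_i)-\Pi(V_i-v_i)\big]+E(V_i,v_i)\Big)\le2\Pi(V_{2B+2}).$$

By the choice of the output $v$, the mean of the right side and the total interpolation error are $\tilde O(1)\,\mathbb EE(R,v)$. This pays for the first part of each $\mathcal R_i$. The second part is covered by the indicator in Eq.(4) if $|V_i|\le2|V_1|$, and by $|V_i|\lesssim E(V_1,V_i-V_1)$ otherwise.

It remains to control the signs. For vectors in a Hilbert space, the average of $\cosh\|a\pm b\|$ is at most $\cosh\|a\|\cosh\|b\|$. Indeed, $\cosh\sqrt x$ is convex, so the collinear case is the worst. We have $\|v_i\|\le2LM_{d-1}B^{(d-1)/2}$, and estimating the norm changes $\psi_i$ by a factor of at most $e^{1/B}$. So the two candidates for $\psi_{i+1}$ average to at most $\psi_i$, and

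$$\varsigma_if_i+\psi_{i+1}\le\psi_i.$$

Thus $\sum_i\varsigma_if_i\le2\zeta$, which completes Eq.(4). Also $\psi_i\le2\zeta+\sum_j|f_j|\le B^{O(D)}$, so $\|V_i-V_1\|\lesssim\Lambda LM_{d-1}B^{d/2}$. This bounds $\|v\|$. □

#### 3.4.3 Validity of the Cuts

A play may leave $[-1,1]$, so a single $\ell_r$ need not lie below $J-\ell$. The next result shows that any excess has been paid for in earlier rounds.

**THEOREM 3.3.** *Let $\theta$ be small enough in terms of $D$. For every non-exceptional example, each $s^*\in\{\pm1\}$ and every initial segment of the accepted rounds, $\sum_ra_rg_r\chi(s^*s_r-1)$ is at most negligible.*

PROOF. By Eq.(13), the tents of a learner's sub-learners, with their weights and factors, add up to $h_r+\theta\sum_{i\ge2}m_ih_r^i$. Unfolding the recursion gives

$$s^*s_r-1=-A_r+A'_r.$$

Here $A_r\ge0$ is twice the total weight of the leaf signs equal to $-s^*$. The term $A'_r$ collects all corrections, with $e_\tau$ replaced by

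$$\theta+s^*e_\tau=\theta(1-s^*S_z)+s^*(\tilde\Phi_z-S_z).$$

Since $1-s^*S_z\gtrsim\lambda(P_\tau/V_i)/\kappa$, Eq.(5) bounds this in absolute value by $2\theta(1-s^*S_z)$. Also $\chi(s^*s_r-1)\le-A_r+2|A'_r|$.

Suppose the prediction of a depth $d$ learner satisfies $s^*P\le-\zeta^4$. Then leaf signs of weight at least $4^{-d}h_r/2$ equal $-s^*$. This follows by induction: $b_i\ge m_i/2$, and one of $P\pm uV_i$ satisfies the same inequality.

Now consider a correction created in round $\tau\in I_{i-1}$. If $\operatorname{sgn}(P_\tau-uV_i)=-s^*$, then a neighboring pole $u'$ has $s^*(P_\tau-u'V_i)\le-\zeta^4$, unless $\lambda_u$ is negligible. The process $Z-u'V_i$ is followed by a scout of block $i-1$ and by the plain sub-learner of block $i$. Their tents sum to 1 on $I_{i-1}$. So in round $\tau$, the leaves below this learner that oppose $s^*$ have weight $\gtrsim4^{-D}\vartheta m_i(1-s^*S_z)$.

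The correction is used only after round $\tau$, for a time of at most $2k$, with coefficient at most $m_ia_\tau/k$. During that time $g_r$ changes by a constant factor. So does each increment factor inherited from an ancestor, because $K_l\le B$ and the ancestor's windows have length at least $Bk$. Corrections created before time 0 are used only while $g_r$ is negligible. Each leaf has at most $D$ ancestors, so

$$\sum_ra_rg_r|A'_r|\le O_D(\theta/\vartheta)\sum_ra_rg_rA_r.$$

Choose $\theta$ to make this factor at most $1/2$. □

#### 3.4.4 Lower Bound

The following is a standard resisting oracle argument [11], with a chain of examples in the spirit of [7].

**THEOREM 3.4.** *Let $N=\lfloor(G^2/(32\epsilon))^{1/3}\rfloor\ge8$. Every deterministic method needs more than $N/4-1$ calls to reach precision $\epsilon$ on some instance of Eq.(1) with $W\rho=G$.*

PROOF. Take $W=8\epsilon$, $\rho=G/W$ and dimension $2N+2$. Use $N$ examples $\mathbf x_j=\rho(\mathbf e_{j-1}-\mathbf e_j)/\sqrt2$ of equal weight, where $\mathbf e_0,\dots,\mathbf e_N$ are orthonormal.

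Suppose a query is orthogonal to $\mathbf e_t,\dots,\mathbf e_{N-t}$. Then the examples $t+1,\dots,N-t$ all have loss 1, and their sum telescopes. The answer therefore does not involve $\mathbf e_{t+1},\dots,\mathbf e_{N-t-1}$. So we may choose $\mathbf e_t$ and $\mathbf e_{N-t}$ after query $t+1$, orthogonal to all queries so far. Treat the output as one more query.

After at most $N/4-1$ calls, the output has loss at least $W/2=4\epsilon$. However, $-\frac{\sqrt2}\rho\sum_jj\,\mathbf e_j$ has zero loss and objective value at most $N^3/\rho^2\le2\epsilon$. □

This is an MVTL-LM instance with $\gamma_1=\gamma_2=1$, in which the second view and the consistency term have weight zero.

## 4. CONCLUSIONS

The MVTL-LM problem, and more generally any weighted hinge loss with a known positive definite quadratic regularizer, can be solved deterministically with $O_\eta((G^2/\epsilon)^{1/3+\eta})$ subgradient calls. The exponent $1/3$ is optimal for deterministic methods. The constants grow quickly as $\eta$ decreases, and the centers are Gaussian integrals that we treat as exact. It remains open whether the factor $(G^2/\epsilon)^\eta$ can be removed, and whether a practical solver can attain the same rate.
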